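# Learning a Taxonomy One Concept at a Time: The Cost of Preserving Subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept hierarchy can be reconstructed by running a learner once for each concept on a common pool of examples. We ask whether a pac-learner can guarantee that the resulting hypotheses keep the subsumptions of the hierarchy. For C-CLASSIC, any two of the following can be achieved, but not all three: polynomial sample size, hypotheses in C-CLASSIC, and preservation of subsumption. When the examples are individuals, a learner that preserves subsumption needs exponentially many of them to do noticeably better than guessing, whatever its hypothesis language. We also give a nearly tight bound for disjunctions, and show that for finite concept classes the worst-case cost of preserving subsumption is governed by the Ruzsa–Szemerédi problem on induced matchings. All of the lower bounds are unconditional.

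## 1 INTRODUCTION

Cohen and Hirsh [1994] evaluated their algorithm LCSLEARN by reconstructing concept hierarchies. Each concept of a knowledge base was learned in a separate run, and all runs used the same individuals. They measured the accuracy of each hypothesis. A hierarchy, however, also has links. If $d$ subsumes $c$, will the description learned for $d$ subsume the description learned for $c$?

Accuracy implies that the inclusion holds approximately, but a description logic classifier tests subsumption exactly. We call a learner that always keeps the links *order-preserving*.

The least common subsumer (LCS) of the positive examples is order-preserving, but it overfits. LCSLEARN therefore deletes the `ONE-OF` labels with more than $l$ individuals, for the least $l$ that keeps the negative examples excluded. This step can break links. Consider the examples

$$x_1=\texttt{(AND P (ONE-OF I))},\qquad x_2=\texttt{(ONE-OF I)},\qquad x_3=\texttt{(ONE-OF J)}.$$

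For the target $x_2$, LCSLEARN returns $x_2$. For the more specific target $x_1$ it returns `P`, which $x_2$ does not subsume.

In this paper we show that no better pruning rule, and no other algorithm, removes the conflict between generalizing and keeping the links. Sections 3, 4 and 5 treat the three settings of Cohen and Hirsh: learning from descriptions, learning from individuals, and learning disjunctions. Section 6 identifies the combinatorial source of the last two lower bounds.

## 2 BACKGROUND

### 2.1 DESCRIPTION LOGICS

C-CLASSIC builds descriptions from primitives and roles with `AND`, `ALL`, `AT-LEAST`, `AT-MOST`, `FILLS`, `ONE-OF`, `MIN` and `MAX`. We write $\sqcap$ for `AND`, $\bot$ for `NOTHING`, and $c\sqsubseteq d$ when $d$ subsumes $c$. A *path* is a sequence of roles, and $\forall w.C$ denotes the nested `ALL` restriction along the path $w$. Thus $\forall r.\bot$ is equivalent to `(AT-MOST 0 r)`.

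### 2.2 REASONING IN C-CLASSIC

Every description has a canonical tree, whose vertices we identify with paths. A vertex is either a leaf marked $\bot$ or has a label $(dom,prim,mn,mx)$. An edge has a label $(r,least,most,fillers)$, with $most=0$ exactly when it leads to $\bot$. The size of a description counts the vertices, edges and label entries of this tree.

A *factor* is a description $\forall w.\alpha$ of one of the following forms.

- $\alpha$ is a primitive, $\bot$, or a `ONE-OF`, `MIN` or `MAX` restriction. The *address* of the factor is $w$.
- $\alpha$ is `(AT-LEAST k r)` with $k\ge1$, `(AT-MOST k r)`, or `(FILLS r I)`. The address is $wr$.

Every description is equivalent to a conjunction of factors whose addresses are vertices of its tree.

A description $x$ is *explicit* at a path $p$ if $p$ is a vertex of its tree, *blocked* at $p$ if a proper prefix of $p$ is marked $\bot$, and *open* at $p$ otherwise. Being blocked and being open are both inherited by extensions of $p$. We say that $x$ *passes* a factor that subsumes it. Like Cohen and Hirsh, we use the structural account of subsumption [Borgida and Patel-Schneider, 1994], which takes the following form.

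**Structural test.** *Let $f$ be a factor with address $p$. If $x$ is blocked at $p$, it passes $f$. If $x$ is open at $p$, it fails $f$. If $x$ is explicit at $p$, it passes $f$ iff the corresponding component of the label of $p$, or of the edge into $p$, is at least as restrictive as $\alpha$. A vertex marked $\bot$ meets every restriction of the first form.*

### 2.3 ORDER-PRESERVING PAC-LEARNING

A sample $S$ consists of $m$ examples of size at most $n_e$, drawn independently from a distribution $P$. It is labeled by a target of size at most $n_t$. When examples are descriptions, a description *accepts* the examples it subsumes. A *pac-learner* [Valiant, 1984] has error greater than $\epsilon$ with probability less than $\delta$, once $m$ exceeds a polynomial in $n_e$, $n_t$, $1/\epsilon$ and $1/\delta$. By Markov's inequality, expected error below $\epsilon\delta$ suffices. A learner is *proper* if its hypotheses belong to the target language.

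Write $h_c$ for the hypothesis obtained when $S$ is labeled by $c$. If the learner is randomized, all runs share its random bits, and we regard these as part of $S$.

**Definition.** A learner is *order-preserving* if, for every $S$ and all targets $c\sqsubseteq d$, every example accepted by $h_c$ is accepted by $h_d$. We write this as $h_c\subseteq h_d$.

For a proper learner whose examples are descriptions, this says exactly that $h_c\sqsubseteq h_d$.

Our lower bounds allow unlimited computation, hypotheses of any size, and knowledge of $P$, $n_e$, $n_t$, $\epsilon$ and $\delta$. They use order preservation only on samples from $P$, and only through the following consequence.

**Lemma 1** *If $d$ accepts every example of $S$ that $c$ accepts, then an order-preserving learner has $h_c\subseteq h_d$.*

**Proof:** The targets $c$ and $c\sqcap d$ give $S$ the same labels, so $h_c=h_{c\sqcap d}\subseteq h_d$. ■

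### 2.4 RELEVANT PREVIOUS RESULTS

Kearns [1992] introduced the problem of recovering an inclusion hierarchy from the outputs of isolated learning runs, and solved it efficiently for some hierarchies. There the order is inferred from the representations that the runs output. We ask what it costs for the hypotheses themselves to be nested.

The closest negative result is due to ten Cate *et al.* [2023]. They show that for the logic $\mathcal{EL}$, algorithms that return a most specific, a most general, or a shallowest consistent concept need superpolynomial samples, whereas returning a smallest one needs only polynomial samples. Funk *et al.* [2026] continue this study for more expressive logics. The most specific consistent concept is an order-preserving choice wherever it exists. Theorem 3 extends the negative conclusion from that one choice to all order-preserving learners, including inconsistent and improper ones.

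We borrow several techniques. Our algorithms in Section 3 are based on the closure algorithm [Helmbold *et al.*, 1990], and we use the leave-one-out analysis of Haussler *et al.* [1994]. Fischer *et al.* [2002] connected induced matchings with monotonicity testing. The shift used in Theorem 3 is modeled on their graph construction and its refinement by Goel *et al.* [2012]. We know of no earlier lower bounds for order-preserving learners as a class.

## 3 C-CLASSIC HAS NO PROPER ORDER-PRESERVING PAC-LEARNER

### 3.1 THE LOWER BOUND

The example in the introduction can be repaired by choosing the bound on `ONE-OF` labels without looking at the class labels. The serious difficulty comes from `AT-MOST`.

**Theorem 1** *For every $D\ge2$ there are a distribution on descriptions of size $O(D)$ and a set of targets of size $O(D)$ on which every proper order-preserving learner for* C-CLASSIC *needs at least $2^{D-2}$ examples to achieve $\epsilon=1/(65D^2)$ and $\delta=1/5$. The examples and targets use only primitives,* `AND`, `ALL` *and* `AT-MOST 0`.

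**Proof:** The idea is that a description can reject a certain frequent example only by committing to a whole branch of a tree. A small sample cannot identify the right branch. One wrong guess is harmless, but order preservation forces a more specific concept to inherit the guesses made for all the concepts above it.

*The examples.* Let $K=32D$, and take roles $t_1,\dots,t_K$ and two roles named $0$ and $1$. *Tree $i$* consists of the paths $t_iu$ with $u\in\{0,1\}^{j}$ and $0\le j\le D$. We call these paths *nodes*, call $j$ the *level*, and regard $t_1,\dots,t_K$ as siblings.

For a node $v$ of tree $i$, the example $a_v$ is the conjunction of

- $\forall v'.\bot$, for every sibling $v'$ of a nonempty prefix of $v$, and
- the *marker* $\forall t_i.\mathtt P_{j,z}$, if $v$ has level $j\ge1$ and ends in the bit $z$.

Put $\rho=1/(K(D+1))$, so that $\rho>\epsilon$. Give $a_v$ probability $\rho2^{-j}$, where $j$ is the level of $v$.

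*The targets.* For each leaf $w$, let $f_w=\forall w.\bot$. It rejects $a_v$ iff $v$ is a prefix of $w$. For each sequence $\sigma=((j_i,z_i))_{i\le K}$ with $1\le j_i\le D$ and $z_i\in\{0,1\}$, let $c_\sigma$ be the conjunction of the $K$ markers $\forall t_i.\mathtt P_{j_i,z_i}$. For $v$ in tree $i$, it accepts $a_v$ iff $v$ has level $j_i$ and ends in $z_i$. The targets are the $f_w$, the $c_\sigma$, and the conjunctions $c_\sigma\sqcap f_w$.

Properness enters only through the next lemma.

**Lemma 2** *If a description $h$ rejects $a_{t_i}$, then there is a leaf $g$ of tree $i$ such that $h$ rejects $a_v$ for every nonempty prefix $v$ of $g$.*

To see this, take a factor $f$ of $h$ that $a_{t_i}$ fails, and let $p$ be its address. If $p$ does not begin with $t_i$, then all examples of tree $i$ behave alike on $f$, and any leaf will do.

Otherwise let $g$ extend the longest prefix of $p$ that is a node. If $f$ is the marker $\forall t_i.\mathtt P_{j,z}$, also choose the $j$-th bit of $g$ different from $z$. Let $v$ be a nonempty prefix of $g$. The vertices of $a_v$ marked $\bot$ are nodes that are not prefixes of $g$, so none is a prefix of $p$. The only other restriction in $a_v$ is its marker, if it has one, and this is not $f$. Hence $a_v$ fails $f$, which proves the lemma.

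*Most guesses are wrong.* Suppose the learner meets the requirements with $m+1\le2^{D-2}$. Write $h_w$ for its hypothesis on $f_w$. Call a leaf $w$ of tree $i$ *good* if $h_w$ rejects $a_{t_i}$. Accepting $a_{t_i}$ costs error $\rho>\epsilon$, so each leaf is good with probability at least $4/5$. By Markov's inequality, with probability at least $3/5$ at least half of all leaves are good. Fix a sample $S$ for which this holds.

For a good leaf $w$, let $g(w)$ be the lexicographically first leaf that Lemma 2 provides for $h_w$. The labels that $f_w$ gives to $S$ are determined by the longest prefix $v$ of $w$ with $a_v\in S$, if there is one. So within each tree $h_w$ takes at most $m+1$ values, and so does $g(w)$. In particular, $g(w)=w$ for at most a quarter of the leaves. At least a quarter of all leaves are therefore good and have $g(w)\ne w$.

Let $E(i,j,z)$ be the set of nodes $v$ of tree $i$, of level $j\ge1$ and ending in $z$, such that some good leaf $w$ extends the sibling of $v$ while $g(w)$ extends $v$. Put
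$$Y(i,j,z)=2^{-j}\,|E(i,j,z)|\in[0,\tfrac12].$$
Every good leaf with $g(w)\neq w$ extends the sibling of a node in one of these sets, as is seen at the first bit where $w$ and $g(w)$ differ. A node of level $j$ is extended by a fraction $2^{-j}$ of the leaves of its tree. Hence
$$\sum_{i,j,z}Y(i,j,z)\ge K/4. \tag{1}$$

*Wrong guesses are inherited.* Fix $\sigma$, and let $v\in E(i,j_i,z_i)$ with witness $w$. The $j_i$-th bit of $w$ is not $z_i$, so every example in the support of $P$ that $c_\sigma$ accepts is accepted by $f_w$. By Lemma 1, $h_{c_\sigma}\subseteq h_w$. Since $g(w)$ extends $v$, the hypothesis $h_w$ rejects $a_v$, and so $h_{c_\sigma}$ does too. But $a_v$ is a positive example of $c_\sigma$. Thus the error of $h_{c_\sigma}$ is at least $\rho Z$, where
$$Z=\sum_{i\le K}Y(i,j_i,z_i).$$

Now choose $\sigma$ uniformly at random. The terms of $Z$ are independent and lie in $[0,\frac12]$. By (1), $Z$ has mean $\mu\ge K/(8D)=4$, and its variance is at most $\mu/2$. Chebyshev's inequality gives $\Pr(Z<\mu/2)\le2/\mu\le1/2$.

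So over the independent choices of $S$ and $\sigma$, the error is at least $2\rho>\epsilon$ with probability at least $3/10$. The same then holds for some fixed $\sigma$, contradicting $\delta=1/5$. ■

These examples contain no `ONE-OF`, so on them LCSLEARN returns the LCS. If the LCS is computed exactly, it is order-preserving, and Theorem 1 shows that LCSLEARN needs exponentially many examples. The proof of Theorem 2 of Cohen and Hirsh assumes that the hypothesis tree is no larger than one example. This fails in the presence of $\bot$, because the LCS of $\forall r.\bot$ and $\forall r.C$ is $\forall r.C$, and different examples can contribute different branches. Their conclusion that C-CLASSIC is pac-learnable remains true, by part (c) of the next theorem.

### 3.2 ANY TWO OF THE THREE REQUIREMENTS CAN BE MET

**Theorem 2** *There are three learners for* C-CLASSIC*, each running in time polynomial in its input, with the following properties.*

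*(a) The first is proper and order-preserving, and has sample complexity $2^{O(n_e)}\,\mathrm{poly}(n_t,1/\epsilon,1/\delta)$. Its sample complexity is polynomial if no example has a vertex marked $\bot$.*

*(b) The second is an order-preserving pac-learner.*

*(c) The third is a proper pac-learner.*

By (a), the exponent in Theorem 1 is optimal up to a constant factor.

**Proof:** Write $n=n_e$ and $s=\lfloor m^{1/4}\rfloor$, and assume $m$ is large enough that $s\ge n_t$. Let $F_s$ be the set of all factors except `ONE-OF` factors listing more than $s$ individuals. All factors of the target lie in $F_s$.

A *test* is a set of examples, which are said to pass it. The *closure learner* for a family $F$ of tests outputs the intersection of all tests in $F$ that every positive example passes. It is order-preserving provided that $F$ does not depend on the class labels. A *diagonal* of length $k$ consists of examples $x_1,\dots,x_k$ and tests $f_1,\dots,f_k$ such that $x_i$ passes $f_j$ iff $i\ne j$. We need two lemmas.

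**Lemma 3** *If $F$ has no diagonal longer than $b$, then after $m$ examples, the probability that a new example is positive and is rejected by the closure learner is at most $b/(m+1)$.*

Among $m+1$ examples, consider the positive ones that would be rejected after training on the other $m$. Together with tests that reject them, they form a diagonal. The lemma follows because the $m+1$ examples are exchangeable.

**Lemma 4** *A diagonal whose tests are factors in $F_s$ with a common address has length at most $2n+s+8$.*

Split the diagonal by constructor.

- For each of $\bot$, `MIN`, `MAX`, `AT-LEAST` and `AT-MOST` the tests are nested, so at most one occurs.
- An example that fails one primitive test must list in its label all those that it passes. So at most $n+1$ primitive tests occur. The same holds for `FILLS`.
- Suppose $k\ge2$ `ONE-OF` tests occur. Each $x_i$ fails one and passes another, so it has a finite $dom$ label at this address. That label contains an individual listed by every $f_j$ except $f_i$. These $k$ individuals are distinct and $f_1$ lists $k-1$ of them, so $k\le s+1$.

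Adding these bounds proves the lemma.

*(a)* Use the closure learner for $F_s$. If there are no positive examples, its output is $\bot$. Otherwise, for each path at which some positive example is explicit, list the strongest factors in $F_s$ with that address that all positive examples pass.

Any factor with another address that they all pass has all of them blocked. It follows from the listed factor $\forall v.\bot$, where $v$ is the longest of the blocking vertices. So the conjunction of the list is the required hypothesis, and it is a description computable in polynomial time. It accepts no negative example.

Consider a diagonal whose factors have distinct addresses $p_1,\dots,p_k$. If no example contains $\bot$, then $x_1$ is explicit at $p_2,\dots,p_k$, so $k\le n+1$.

In general, let $W$ be the tree of prefixes of the addresses, and let $p_i$ be a leaf of $W$. Since $x_i$ fails $f_i$, it is not blocked at $p_i$. Suppose $v$ is a proper prefix of $p_i$, and $vr\in W$ is not a prefix of $p_i$. Then $x_i$ is not blocked at $vr$. It is not open there either, because it passes a factor whose address extends $vr$. So it is explicit at $vr$, and there are at most $n$ such side branches.

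A walk from the root of $W$ that picks children uniformly therefore reaches $p_i$ with probability at least $2^{-n}$, since $1/q\ge2^{-(q-1)}$ for every number $q$ of children. Hence $W$ has at most $2^n$ leaves. Also, $x_i$ is explicit at every address that is a proper prefix of $p_i$, so there are at most $n$ of these. Thus $k\le(n+1)2^n$.

By Lemmas 3 and 4, the expected error is at most
$$\frac{(n+1)\,2^n\,(2n+s+8)}{m+1},$$
and the factor $2^n$ disappears if no example contains $\bot$.

*(b)* The second learner behaves as follows.

1. Ignoring the class labels, let $U$ be the set of paths at which one of the first $s$ examples is explicit. Then $|U|\le sn$.
2. Let $F$ contain the factors of $F_s$ with address in $U$. For each $u\in U$ and each role $r$, add the test $N_{ur}$, passed by the examples that are not open at $ur$.
3. Run the closure learner for $F$ on the remaining $m-s$ examples.

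This learner is order-preserving. Its factors are computed as in (a). For a given $u$, either all positive examples pass $\forall u.\bot$, which implies every $N_{ur}$, or at most $n$ of the tests $N_{ur}$ are retained. So the hypothesis can be computed and evaluated in polynomial time.

An example that fails one $N_{ur}$ is explicit at every $ur'$ for which it passes $N_{ur'}$. These tests therefore add at most $n+1$ to a diagonal for each $u$. By Lemmas 3 and 4, the probability of a false negative is at most $sn(3n+s+9)/(m-s+1)$.

Suppose a negative example $x$ is accepted. It fails a factor $f$ of the target, with some address $p$. All positive examples pass $f$, so $p\notin U$. Let $ur$ be the shortest prefix of $p$ outside $U$. No positive example is open at $ur$, so $N_{ur}$ is retained and $x$ is not open at $ur$. Since $x$ fails $f$, it is not blocked there either.

Thus $x$ is explicit at a vertex of the target tree at which none of the first $s$ examples is explicit. By exchangeability this has probability at most $1/(s+1)$ for each of the at most $n_t$ vertices. The total expected error is $O(n_t/m^{1/4}+n^2/m^{1/2})$.

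*(c)* Start from the hypothesis of (b), and discard the tests $N_{ur}$ for which $\forall u.\bot$ is retained. Replace each remaining $N_{ur}$ by one factor of $F_s$ whose address extends $ur$ and which all positive examples of Step 3 pass. If there is no such factor, drop the test. The list constructed in (a) for these examples contains such a factor whenever one exists.

The result is a description. The bound on false positives still holds: the factor $f$ in that argument is a candidate, and an example that passes any candidate is not open at $ur$.

At most $sn^2$ factors have been added. To bound their false negatives, we count the ways $F_s$ can classify $M$ examples. There are at most $Mn$ addresses at which some example is explicit, and each gives $O((Mn+1)^s)$ classifications. At any other address the classification is determined by the longest prefix at which some example is explicit. So the count is $\Pi(M)=O((Mn+1)^{s+1})$.

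Blumer *et al.* [1989] show that for a family with growth function $\Pi$ and $M\ge8/\eta$, the probability that some member of measure greater than $\eta$ misses $M$ random examples is at most $2\Pi(2M)2^{-\eta M/2}$. Apply this to the sets of positive examples failing a factor. The expected largest false negative rate among the added factors is $O(s\log(mn)/m)$. Together they add $O(n^2\log(mn)/m^{1/2})$ to the expected error. ■

## 4 LEARNING FROM INDIVIDUALS

The hierarchies of Cohen and Hirsh were reconstructed from individuals. We model such an example as an element of a finite interpretation, with all roles closed. Its size is that of the part of the interpretation reachable from it. Here improper hypotheses no longer help, and it does not help to let each link fail with small probability.

**Theorem 3** *Let $L\ge2$ and let $D$ be a positive multiple of $L^2$. There are a distribution on individuals of size $O(D^3)$ and a set of targets of size $O(D)$, using only primitives,* `AND` *and* `ALL`*, with the following property. For any learner using $m$ examples, let $e$ be its largest expected error on a target, and let $\nu$ be the largest value of $\Pr(h_c\not\subseteq h_d)$ over targets $c\sqsubseteq d$. Then*
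$$e+\nu\ \ge\ \frac12-\frac2L-2m\exp\!\Big(-\frac{D}{2L^4}\Big).$$
*In particular, for each fixed $\beta>0$, an order-preserving learner needs $2^{\Omega(D)}$ examples to achieve expected error $\frac12-\beta$.*

**Proof:** Let $\lambda=D/L^2$. For $0\le i\le L$, let $I_i$ be the interval $\{-i\lambda,\dots,D-1+i\lambda\}$ in $\mathbb Z_{2D}$. Take a role $r_a$ for each $a\in\mathbb Z_{2D}$, and primitives $\mathtt P_0,\dots,\mathtt P_L$.

For each $y\in\{-1,1\}^D$, create elements $(y,l,q)$ with $0\le l\le D$ and $q\in\mathbb Z_{2D}$. The only $r_a$-filler of $(y,l-1,q)$ is $(y,l,q+ay_l)$. The primitive $\mathtt P_i$ holds of $(y,D,q)$ iff $q\in I_i$. We identify $y$ with the individual $(y,0,0)$, and draw $y$ uniformly.

For $w\in\mathbb Z_{2D}^D$, the description
$$c_{w,i}=\forall r_{w_1}\cdots r_{w_D}.\mathtt P_i$$
accepts $y$ iff the inner product $\langle w,y\rangle$ lies in $I_i$. The targets are these descriptions and their pairwise conjunctions. Write $h_{w,i}$ for the hypothesis on $c_{w,i}$. Let $\mathrm{FN}_i$ and $\mathrm{FP}_i$ be its probabilities of a false negative and of a false positive when $w$ is uniform. Then $\mathrm{FN}_i+\mathrm{FP}_i\le e$.

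Fix $i<L$. Draw $w$, the sample $S$ and a test example $x$ independently, and put $w'=w+x$. The triple $(w',S,x)$ has the same distribution as $(w,S,x)$. The shift changes the inner product with $x$ by $D$, but hardly changes the inner products with the sample.

More precisely, by Hoeffding's inequality every $y\in S$ has $|\langle x,y\rangle|\le\lambda$, except with probability $\tau=2m\exp(-D/(2L^4))$. In that case $c_{w',i+1}$ accepts every sample example that $c_{w,i}$ accepts. Hence $h_{w,i}=h_c$, where $c=c_{w,i}\sqcap c_{w',i+1}$.

Since $\langle w',x\rangle$ is uniform, it lies outside $I_{i+1}$ with probability at least $\frac12-\frac1L$. Then $x$ is negative for $c_{w',i+1}$. It is also positive for $c_{w,i}$, because $\langle w,x\rangle=\langle w',x\rangle-D\in I_0$.

When both events occur, either $h_{w,i}$ wrongly rejects $x$, or $h_{w',i+1}$ wrongly accepts $x$, or $h_c\not\subseteq h_{w',i+1}$. For each fixed $w$ and $x$, the last event has probability at most $\nu$. So
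$$\mathrm{FN}_i+\mathrm{FP}_{i+1}+\nu\ \ge\ \tfrac12-\tfrac1L-\tau.$$
Summing over $i<L$ gives $(L+1)(e+\nu)\ge L(\frac12-\frac1L-\tau)$, and the bound follows. ■

There are only $2^{O(D\log D)}$ targets, so without order preservation $O((D\log D+\log\frac1\delta)/\epsilon)$ examples suffice.

Cohen and Hirsh abstract individuals to a fixed nesting depth, in time exponential in that depth. Theorem 3 shows that every order-preserving method pays a price exponential in the depth, and pays it in examples.

Each role has exactly one filler above the last layer, so `ALL` may be replaced throughout by existential restriction. The theorem therefore holds as stated for $\mathcal{EL}$, and for languages containing it, such as $\mathcal{ALC}$ and conjunctive queries.

## 5 LEARNING DISJUNCTIONS

A disjunction of descriptions accepts an example if one of its disjuncts does. With disjunction, a lower bound holds even without roles. The examples below can be read either as descriptions or as individuals.

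**Theorem 4** *Let $q\ge3$ be odd. Consider disjunctions of at most $k$ conjunctions over $kq$ primitives, with $\epsilon=2^{-k-3}$ and $\delta=1/8$. Every order-preserving learner, proper or not, needs more than $q^k/2$ examples, and some order-preserving learner needs only $2^{O(k)}q^k$.*

**Proof:** Use primitives $\mathtt P_{i,a}$ for $i\le k$ and $a\in[q]$. For $y\in[q]^k$, the example $y$ has exactly the primitives $\mathtt P_{i,a}$ with $a\ne y_i$. Draw $y$ uniformly.

The condition $y_i\in A$ is expressed by the conjunction of the $\mathtt P_{i,a}$ with $a\notin A$. So for boxes $A=\prod A_i$ and $B=\prod B_i$, one conjunction $c_A$ accepts exactly $A$, and a disjunction $d_B$ of $k$ conjunctions rejects exactly $B$. Their conjunction is again a disjunction of $k$ conjunctions, so Lemma 1 applies.

Draw $x$ uniformly. For each $i$, split $[q]\setminus\{x_i\}$ at random into two equal parts, and add $x_i$ to both to obtain $A_i$ and $B_i$. Then $A\cap B=\{x\}$. Given $A$, the point $x$ is uniform in $A$, and the same holds for $B$.

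If $m\le q^k/2$, then $x\notin S$ with probability at least $1/2$. In that case Lemma 1 gives $h_{c_A}\subseteq h_{d_B}$, so one of these hypotheses misclassifies $x$. Hence, for some fixed target, the expected fraction of its box that is misclassified is at least $1/4$. This fraction exceeds $1/8$ with probability at least $1/7$. The box has probability at least $2^{-k}$, so the lower bound follows.

For the upper bound we follow Pitt and Valiant [1988]. Each target is a conjunction of clauses of at most $k$ primitives, and there are at most $(3q)^k$ such clauses. The closure learner for these clauses accepts no negative example. By Lemma 3 its expected error is at most $(3q)^k/(m+1)$. ■

With $k=\lceil\log_2q\rceil$, all parameters are polynomial in $q$, while the lower bound is $q^{\Omega(\log q)}$. So disjunctions of descriptions have no order-preserving pac-learner, even with unlimited running time.

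## 6 RELATIONSHIP TO INDUCED MATCHINGS

The last two proofs both find, for a typical example $x$, many pairs of concepts for which $x$ is nearly the only counterexample to inclusion. We now show that for finite classes this is the only obstacle in the worst case.

A matching in a graph is *induced* if no other edge joins two of its vertices. Let $\mathrm{RS}(N,\alpha)$ be the largest $t$ such that some bipartite graph with $N$ vertices on each side is an edge-disjoint union of $t$ induced matchings, each with at least $\alpha N$ edges.

**Theorem 5** *Let $0<\alpha\le1$.*

*(a) For conjunctions of at most two out of $2N$ primitives, there is a distribution on which every order-preserving learner with $m\le\mathrm{RS}(N,\alpha)/2$ has expected error at least $\alpha/4$ for some target.*

*(b) Every class of $N$ concepts has an order-preserving learner with expected error at most $4\alpha+2\,\mathrm{RS}(2N,\alpha)/(m+1)$.*

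**Proof:** *(a)* Take induced matchings $M_1,\dots,M_t$ with $t=\mathrm{RS}(N,\alpha)$. Use a primitive $\mathtt P_i$ for each left vertex and $\mathtt Q_j$ for each right vertex. The example $x_k$ has $\mathtt P_i$ iff $M_k$ covers $i$, and has $\mathtt Q_j$ iff $M_k$ does not cover $j$. Draw $k$ uniformly.

Let $(i,j)\in M_k$. Because the matchings are induced, $x_k$ is the only example that has $\mathtt P_i$ and lacks $\mathtt Q_j$. With probability at least $1/2$ it is absent from $S$. Lemma 1 then shows that $h_{\mathtt P_i}$ or $h_{\mathtt Q_j}$ misclassifies it. So on each $x_k$, at least $\alpha N/2$ of these $2N$ hypotheses err in expectation. Averaging gives (a).

*(b)* Put $R=\mathrm{RS}(2N,\alpha)$, and fix examples $x_1,\dots,x_{m+1}$. Let $G_k$ be the set of pairs $(c,d)$ of concepts such that $k$ is the one and only index with $x_k\in c\setminus d$. A *cover* of $G_k$ is a set of concepts containing a member of every such pair.

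We first show that for each probability distribution $\pi$ on the concepts, there are covers $J_k$ with
$$\sum_k\pi(J_k)\le R+2\alpha(m+1). \tag{2}$$
Make $\lceil N\pi(c)\rceil$ left copies and as many right copies of each concept $c$. This gives at most $2N$ vertices on each side. View $G_k$ as a bipartite graph on the copies, and let $M_k$ be a maximum matching in it.

If a left copy of $c$ and a right copy of $d$ are both covered by $M_k$, then $x_k\in c\setminus d$, so $(c,d)$ lies in no other $G_l$. Thus the $M_k$ are edge-disjoint and induced in their union, and at most $R$ of them have $2\alpha N$ or more edges.

By König's theorem, the graph for $G_k$ has a vertex cover of size $|M_k|$. Let $J_k$ contain the concepts all of whose left copies, or all of whose right copies, lie in that vertex cover. Then $J_k$ is a cover of $G_k$, and $\pi(J_k)\le\min(1,|M_k|/N)$. This proves (2).

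By the minimax theorem, there is a distribution on tuples of covers under which every concept lies in at most $R+2\alpha(m+1)$ of them in expectation. Let $J_k^*$ contain the concepts that lie in the $k$-th cover with probability at least $1/2$. Each $J_k^*$ is a cover, and every concept lies in at most $2R+4\alpha(m+1)$ of them. Fix such covers once for each multiset of $m+1$ examples. A repeated example has empty $G_k$ and is given the empty cover.

To classify $x$, add it to $S$ and look up its cover $J^*$. Accept $x$ iff some concept outside $J^*$ contains $x$ and contains no negative example of $S$. Changing negative labels to positive ones can only favor acceptance, so this rule is order-preserving.

Suppose the target $d$ is outside $J^*$. If $x\in d$, then $d$ itself causes acceptance. If $x\notin d$ and $c$ caused acceptance, then $(c,d)$ would be an uncovered pair. So an error requires $d\in J^*$. By exchangeability this has probability at most $4\alpha+2R/(m+1)$. ■

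Fischer *et al.* [2002] show that $\mathrm{RS}(N,\alpha)\ge N^{\Omega(1/\log\log N)}$ for some constant $\alpha>0$. So even conjunctions of two primitives, which ordinarily need $O(\log N)$ examples at constant accuracy, need $N^{\Omega(1/\log\log N)}$ when order must be preserved. In the other direction, $\mathrm{RS}(N,\alpha)=o(N)$ for each fixed $\alpha$ [Ruzsa and Szemerédi, 1978], so at fixed accuracy $o(N)$ examples suffice for every class of $N$ concepts.

Together, the two parts give an equivalence. All classes of $N$ concepts have order-preserving learners using $N^{o(1)}$ examples at every fixed accuracy if and only if $\mathrm{RS}(N,\alpha)=N^{o(1)}$ for every fixed $\alpha$.

## 7 CONCLUDING REMARKS

The LCS keeps every link of a hierarchy, and it can need exponentially many examples. We have shown that for C-CLASSIC the first property forces the second. When examples are descriptions, the conflict can be resolved by adding one kind of test to the hypothesis language, or by excluding examples that contain $\bot$. When examples are individuals or targets are disjunctions, no hypothesis language resolves it. A system that wants both guarantees in those settings must restrict its inputs or let its learning runs share information.

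Two quantitative questions remain. Theorem 1 uses accuracy of order $1/D^2$, and we do not know whether a proper order-preserving learner can have polynomial sample size for each fixed $\epsilon$. For disjunctions with polynomially bounded parameters, our lower bound is quasi-polynomial, and the true cost may be larger.
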